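# Sharp Margin Bounds for Multiclass Classification through the Capacity of Pointwise Maxima

Claude

*Autonomous unpublished manuscript*

## Abstract

The margin of a multiclass classifier contains a maximum over the competing labels. An open problem in margin theory asks how the risk guaranteed for all classifiers in a class depends on the number $k$ of labels and the sample size $m$. We answer it through two sharp estimates for pointwise maxima. First, a maximum over $k$ points multiplies the fat-shattering dimension of any function class by $O(\log k)$, with no change of scale. For scores bounded by $b$, with dimension $v$ per label, the optimal uniform bound at margin $\rho$ then has order $\sqrt{kv\log(kb/\rho)/m}$. Second, for kernel classifiers of norm at most $\Lambda$, every convex loss that is 1-Lipschitz in the maximum norm has Gaussian complexity $O(\Lambda\sqrt{\log k/m})$. We prove matching lower bounds and show that convexity is necessary.

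## 1 Introduction

Most multiclass classifiers compute one score per label and return the label with the highest score. Their generalization is usually explained by margin bounds. These bounds hold simultaneously for all classifiers in a class, so they apply whichever training algorithm is used.

The dependence of such bounds on $k$ was first quadratic (Koltchinskii and Panchenko 2002) and later linear (Kuznetsov, Mohri, and Syed 2014). Covering arguments reduce it to $\sqrt k$, at the price of extra logarithms in $m$ or $k$. Guermeur (2017) and Musayeva, Lauer, and Guermeur (2018) name the optimal dependence, under minimal assumptions on the scores, as one of the main open problems of the area.

The difficulty is the maximum over the wrong labels. A covering argument approximates all $k$ scores at every point and every scale, although only one score attains the maximum. We instead treat the maximizing label as a random variable. Its entropy is at most $\log k$, and our proofs pay for this entropy only once.

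The paper makes three contributions.

**(1)** We determine the optimal uniform margin bound under a fat-shattering assumption, up to an absolute constant (Theorems 1 and 6). The main step shows that $k$-fold maxima cost a single factor $\log k$ (Theorem 2). This closes, for maxima, the gap left by Attias and Kontorovich (2024).

**(2)** When the dimension of each score class grows like $\gamma^{-p}$ with $p\ne2$, we show that the worst-case Gaussian complexity of the margin class has order exactly $(k\log k/m)^{1/\max(p,2)}$ (Theorems 3 and 6). For $p>2$ this improves the earlier bound by a power of $k$. For general classes with $p=2$ we improve the known bound but do not prove optimality.

**(3)** For kernel classifiers, the main example with $p=2$, we obtain the exact order (Theorems 4 and 6). It follows from a contraction inequality for convex losses that has no logarithm of the sample size (Theorem 5).

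Section 2 fixes the notation and Section 3 states the results. Section 4 compares them with earlier work, and Section 5 concludes.

## 2 Preliminary

### 2.1 Learning Setup

**Samples.** Let $\mathcal Y=\{1,\dots,k\}$ with $k\ge2$. The sample $S=((x_i,y_i))_{i\le m}$ is drawn i.i.d. from a distribution $\mu$ on $\mathcal X\times\mathcal Y$.

**Scoring Functions.** Let $\mathcal F$ be a class of functions $f:\mathcal X\times\mathcal Y\to\mathbb R$. Its component classes and its difference class are
$$\mathcal F_y=\{f(\cdot,y):f\in\mathcal F\},\qquad \Delta\mathcal F=\{(x,y,y')\mapsto f(x,y')-f(x,y):f\in\mathcal F\}.$$

**Conventions.** The letters $C,c$ denote positive absolute constants that may change between occurrences. Logarithms are natural, $H$ is entropy, and $I$ is mutual information. All suprema are assumed measurable.

### 2.2 Margin Loss and Risk

Write $f^\vee(x,y)=\max_{y'\ne y}f(x,y')$. The margin of $f$ is $\rho_f=f-f^\vee$, and the margin class is $\mathcal M=\{\rho_f:f\in\mathcal F\}$. For $\rho>0$, the risk and the empirical margin error are
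$$R(f)=\mu\{\rho_f\le0\},\qquad \hat R_\rho(f)=\frac1m\sum_{i=1}^m\mathbf 1\{\rho_f(x_i,y_i)<\rho\}.$$
The empirical ramp loss $\hat L_\rho(f)$ is the sample average of $\min(1,(1-\rho_f/\rho)_+)$.

### 2.3 Fat-Shattering Dimension and Gaussian Complexity

**Definition 1 (Fat-Shattering Dimension).** A class $\mathcal G$ *$\gamma$-shatters* $z_1,\dots,z_n$ if there are levels $s_1,\dots,s_n$ such that, for every $\sigma\in\{\pm1\}^n$, some $g\in\mathcal G$ satisfies $\sigma_i(g(z_i)-s_i)\ge\gamma$ for all $i$. The supremum of such $n$ is $\mathrm{fat}_\gamma(\mathcal G)$.

We put $d(\gamma)=\sum_y\mathrm{fat}_\gamma(\mathcal F_y)$. Splitting a shattered set by label shows that $\mathrm{fat}_\gamma(\mathcal F)\le d(\gamma)$.

**Definition 2 (Gaussian Complexity).** For a class $\mathcal G$ on $\mathcal X\times\mathcal Y$ and a standard Gaussian vector $\xi$, let
$$\Gamma(\mathcal G(S))=\frac2m\,\mathbb E_\xi\sup_{g\in\mathcal G}\sum_{i=1}^m\xi_i\,g(x_i,y_i).$$

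Symmetrization and contraction give the following standard bound (Koltchinskii and Panchenko 2002; see Guan et al. 2020 for the Gaussian form of both steps). With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies
$$R(f)\le\hat L_\rho(f)+\frac{\sqrt{\pi/2}}{\rho}\,\mathbb E\,\Gamma(\mathcal M(S))+\sqrt{\frac{\log(1/\delta)}{2m}}.\tag{1}$$

## 3 Theoretical Results

We begin with the margin bound for arbitrary score classes. **Complete proofs are given in the supplementary material.**

**Theorem 1 (Margin Bound with Fat-Shattering Dimension).** *Fix $\rho>0$, and let $V$ be either of the following:*

*(a) $V=\mathrm{fat}_{\rho/2}(\Delta\mathcal F)\log k$;*

*(b) $V=d(c\rho)\log(kb/\rho)$, if all scores lie in $[-b,b]$ and $b\ge\rho$.*

*For every $\mu$ we have $\mathbb E\sup_f(R(f)-\hat R_\rho(f))\le C\sqrt{V/m}$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
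$$R(f)\le\hat R_\rho(f)+C\sqrt{\frac Vm}+\sqrt{\frac{\log(1/\delta)}{2m}}.$$

The factor $\log k$ in both forms comes from the next theorem.

### 3.1 Fat-Shattering Dimension of Maxima

**Theorem 2 (Dimension of Maxima).** *Let $\mathcal G$ be any class of real functions on $\mathcal Z$, and let $k\ge1$. Let $\mathcal G^{\max}$ consist of the functions $(z_1,\dots,z_k)\mapsto\max_a g(z_a)$ with $g\in\mathcal G$. For every $\gamma>0$,*
$$\mathrm{fat}_\gamma(\mathcal G^{\max})\le C\log(k+1)\,\mathrm{fat}_\gamma(\mathcal G).$$
*In particular, for any classes $\mathcal G_1,\dots,\mathcal G_k$ on a common domain,*
$$\mathrm{fat}_\gamma\{\max(g_1,\dots,g_k):g_a\in\mathcal G_a\}\le C\log(k+1)\sum_{a=1}^k\mathrm{fat}_\gamma(\mathcal G_a).$$

To prove it, we give random signs to a shattered family of tuples and reveal the maximizing positions in a fraction $c/\log k$ of them. Most other signs stay undetermined. A function resampled under this information is high at the revealed maximizers and often low at the unrevealed ones. So $\mathcal G$ itself fits random signs on the maximizers.

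### 3.2 Gaussian Complexity Bound for General Scores

**Theorem 3 (Gaussian Complexity of the Margin Class).** *If $\mathcal F$ is uniformly bounded, then for every $S$,*
$$\Gamma(\mathcal M(S))\le C\inf_{\alpha>0}\Big(\alpha+\sqrt{\frac{\log k}{m}}\int_\alpha^\infty\sqrt{d(t)}\,dt\Big).$$
*Suppose further that the scores lie in $[-1,1]$, that $\mathrm{fat}_t(\mathcal F_y)\le Kt^{-p}$ for all $t$ and $y$, and that $\theta=k\log k/m\le1$. Then*
$$\Gamma(\mathcal M(S))\le C_{K,p}\begin{cases}\theta^{1/2},&0<p<2,\\ \theta^{1/2}\log(e/\theta),&p=2,\\ \theta^{1/p},&p>2.\end{cases}$$

Together with (1), this gives risk bounds in terms of the ramp loss.

### 3.3 Gaussian Complexity Bound for Kernel Scores

For kernel classifiers, the logarithm that appears at $p=2$ can be removed.

**Theorem 4 (Margin Bound for Kernel Classifiers).** *Let $\Psi$ map $\mathcal X\times\mathcal Y$ into the unit ball of a Hilbert space, and let $\mathcal F=\{\langle w,\Psi(\cdot,\cdot)\rangle:\|w\|\le\Lambda\}$. For every $S$,*
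$$\Gamma(\mathcal M(S))\le C\Lambda\sqrt{\frac{\log k}{m}}.$$
*Hence the middle term of (1) is at most $C(\Lambda/\rho)\sqrt{\log k/m}$.*

The choice $\Psi(x,y)=e_y\otimes\varphi(x)$ gives a linear layer on a fixed embedding $\varphi$, with $\Lambda$ bounding the Frobenius norm of the weights. Theorem 4 is a special case of the following inequality.

**Theorem 5 (Contraction for Convex Losses).** *Let $z_{ia}$, for $i\le m$ and $a\le k$, lie in the unit ball of a Hilbert space. Let each $\phi_i:\mathbb R^k\to\mathbb R$ be convex and 1-Lipschitz for $\|\cdot\|_\infty$. Then*
$$\mathbb E\sup_{\|w\|\le1}\sum_{i=1}^m\xi_i\,\phi_i\big(\langle w,z_{i1}\rangle,\dots,\langle w,z_{ik}\rangle\big)\le C\sqrt{m\log(2k)}.$$

The proof observes the maximizing $w$ through Gaussian noise of decreasing size. By convexity, the fluctuation of each loss is controlled by one random label, which is the same at all noise levels. Each level is charged for the entropy that this label loses there, and the charges telescope.

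### 3.4 Lower Bounds

**Theorem 6 (Optimality).** *Let $k\ge2$.*

*(i) For all integers $v\ge5$ and all $b\ge\rho>0$, there are a distribution $\mu$ and a class with scores in $[-b,b]$ and $\mathrm{fat}_t(\mathcal F_y)\le v$ for all $t,y$, such that for every $m$,*
$$\mathbb E\sup_f\big(R(f)-\hat R_\rho(f)\big)\ge c\min\Big(1,\sqrt{\frac{kv\log(kb/\rho)}{m}}\Big).$$

*(ii) For all $p>0$ and $m\ge k\log k$, some class satisfying the growth condition of Theorem 3 with $K=5$ has $\Gamma(\mathcal M(S))\ge c\,\theta^{1/\max(p,2)}$ for some $S$.*

*(iii) Let $\mathcal F$ consist of the scores $f(x,y)=\langle w_y,x\rangle$ on the unit ball of $\ell_2$, with all $\|w_y\|\le1$. If $m\ge k\log^2k$, then $\Gamma(\mathcal M(S))\ge c\sqrt{k\log k/m}$ for some $S$.*

*(iv) Without convexity, the left side in Theorem 5 can be at least $\sqrt{mk/(2\pi)}$, with $m=4^k$.*

Part (i) matches Theorem 1(b). Part (ii) matches Theorem 3 for $p\ne2$. Part (iii) matches Theorem 4 with $\Lambda=\sqrt k$, and hence with every $\Lambda$ by scaling.

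### 3.5 From Margin Loss to Training Losses

The cross-entropy loss and the multiclass hinge loss are convex in the score vector and 2-Lipschitz for $\|\cdot\|_\infty$. Theorem 5 and symmetrization therefore apply to them directly. Over the class of Theorem 4, the expected supremum of the population loss minus the empirical loss is at most $C\Lambda\sqrt{\log k/m}$.

## 4 Related Work

Maximov and Reshetova (2015) show that the factor $k$ in the usual Rademacher bound cannot be improved without further assumptions. Sublinear bounds, including ours, use a distribution-free capacity of the scores. Two lines of such work are closest to this paper.

**Guaranteed Risks under Minimal Assumptions.** For the indicator margin loss and fixed $b,\rho$, covers in the maximum norm give a bound of order $\sqrt{kv/m}\,\log m$ (Guermeur 2017). Theorem 1 replaces $\log m$ by $\sqrt{\log k}$, which is optimal. For the ramp loss, Theorem 3 of Musayeva, Lauer, and Guermeur (2018) gives the following orders under the same growth condition as ours.

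| Growth rate | Earlier bound | Theorem 3 |
|---|---|---|
| $p<2$ | $\sqrt{k/m}\,(\log k)^{(p+1)/2}$ | $\sqrt{k\log k/m}$, optimal |
| $p=2$ | $\sqrt{k/m}\,\log k\,\log(m/k)\sqrt{\log m}$ | $\sqrt{k\log k/m}\,\log\frac{em}{k\log k}$ |
| $p>2$ | $\sqrt k\,(\log k)^{2-p/2}m^{-1/p}\sqrt{\log m}$ | $(k\log k/m)^{1/p}$, optimal |

Those authors reduce the problem to the component classes at the level of covering numbers. They leave a reduction at the level of the fat-shattering dimension for future work.

Attias and Kontorovich (2024) give such a reduction for a wider family of aggregation rules. Their bound is $O(d(\gamma)\log^2d(\gamma))$. For bounded classes they also obtain a factor $\log^{1+\epsilon}(kb/\gamma)$ at a smaller scale, and for affine classes a factor $\log k$. For maxima, Theorem 2 gives the factor $\log k$ for every class, at the same scale and without boundedness.

**Vector Contraction and Kernel Classifiers.** Lei et al. (2019) bound the complexity of $\|\cdot\|_\infty$-Lipschitz losses of kernel classifiers by $O(\Lambda\log^{3/2}(mk)/\sqrt m)$. Foster and Rakhlin (2019) treat general classes with similar logarithms. Theorem 5 replaces the factor $\log^{3/2}(mk)$ by $\sqrt{\log k}$ for convex losses. Theorem 6(iv) shows that the Lipschitz property alone cannot give this.

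Cohen-Addad, Lattanzi, and Schwiegelshohn (2025) obtained the rate $\sqrt{k\log k/m}$ for $k$-means, where each of the $k$ affine functions has its own bounded weight vector. We do not claim that rate as new. Theorem 5 allows shared weights, a single joint norm constraint, and arbitrary convex Lipschitz losses.

Daniely and Shalev-Shwartz (2014) showed that some empirical risk minimizers need a factor $\log k$ for class-dependent features, while the perceptron avoids it. Our lower bounds likewise concern guarantees that are uniform over the class.

**Proof Techniques.** Chaining with mutual information goes back to Asadi, Abbe, and Verdú (2018), and Liu (2025) relates Gaussian widths to rate-distortion integrals. Russo and Van Roy (2016) use the entropy of the best action as a budget for Thompson sampling. Step 2 of our proof of Theorem 5 plays the role that uniform convexity has in the chaining bounds of van Handel (2018).

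Conditioning on a random subsample appears in Haussler's (1995) packing bound. Montasser (2026) uses resampling to learn under robust losses, which are also maxima. Our Lemma 6 is a counterpart, for random signs, of the optimal agnostic learning bound for partial concept classes (Zou 2026), and we prove it directly.

## 5 Conclusion and Future Work

We have shown that the maximum in the multiclass margin costs a factor $\log k$ in fat-shattering dimension, and a factor $\sqrt{\log k}$ in the Gaussian complexity of kernel classes. These estimates give uniform margin bounds with optimal dependence on $k$ and $m$. Two questions remain. **(i)** What is the exact Gaussian complexity for general classes at the borderline $p=2$? **(ii)** Does Theorem 2 extend to rules such as the median, for which no single coordinate certifies a large value?

## References

- Alon, N.; Hanneke, S.; Holzman, R.; and Moran, S. 2021. A theory of PAC learnability of partial concept classes. *FOCS*.
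- Asadi, A.; Abbe, E.; and Verdú, S. 2018. Chaining mutual information and tightening generalization bounds. *NeurIPS*.
- Attias, I.; and Kontorovich, A. 2024. Fat-shattering dimension of $k$-fold aggregations. *JMLR*.
- Chung, F.; Erdős, P.; and Spencer, J. 1983. On the decomposition of graphs into complete bipartite subgraphs. *Studies in Pure Mathematics*.
- Cohen-Addad, V.; Lattanzi, S.; and Schwiegelshohn, C. 2025. Almost optimal PAC learning for $k$-means. *STOC*.
- Csikós, M.; Mustafa, N.; and Kupavskii, A. 2019. Tight lower bounds on the VC-dimension of geometric set systems. *JMLR*.
- Daniely, A.; and Shalev-Shwartz, S. 2014. Optimal learners for multiclass problems. *COLT*.
- Foster, D.; and Rakhlin, A. 2019. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv preprint.
- Guan, J.; Lu, Z.; Xiang, T.; and Hospedales, T. 2020. Margin-based transfer bounds for meta learning with deep feature embedding. arXiv:2012.01602.
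- Guermeur, Y. 2017. $L_p$-norm Sauer–Shelah lemma for margin multi-category classifiers. *JCSS*.
- Guo, D.; Shamai, S.; and Verdú, S. 2005. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*.
- Haussler, D. 1995. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *JCTA*.
- Haussler, D.; Littlestone, N.; and Warmuth, M. 1994. Predicting $\{0,1\}$-functions on randomly drawn points. *Inf. Comput.*
- Koltchinskii, V.; and Panchenko, D. 2002. Empirical margin distributions and bounding the generalization error of combined classifiers. *Ann. Statist.*
- Kővári, T.; Sós, V.; and Turán, P. 1954. On a problem of K. Zarankiewicz. *Colloq. Math.*
- Kuznetsov, V.; Mohri, M.; and Syed, U. 2014. Multi-class deep boosting. *NeurIPS*.
- Lei, Y.; Dogan, Ü.; Zhou, D.-X.; and Kloft, M. 2019. Data-dependent generalization bounds for multi-class classification. *IEEE Trans. Inf. Theory*.
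- Liu, J. 2025. Simple and sharp generalization bounds via lifting. arXiv preprint.
- Maximov, Y.; and Reshetova, D. 2015. Tight risk bounds for multi-class margin classifiers. arXiv:1507.03040.
- Mendelson, S.; and Vershynin, R. 2003. Entropy and the combinatorial dimension. *Invent. Math.*
- Montasser, O. 2026. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.
- Musayeva, K.; Lauer, F.; and Guermeur, Y. 2018. Rademacher complexity and generalization performance of multi-category margin classifiers. arXiv:1812.00584.
- Rudelson, M.; and Vershynin, R. 2006. Combinatorics of random processes and sections of convex bodies. *Ann. Math.*
- Russo, D.; and Van Roy, B. 2016. An information-theoretic analysis of Thompson sampling. *JMLR*.
- van Handel, R. 2018. Chaining, interpolation, and convexity. *JEMS*.
- Zou, L.-Y. 2026. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946.

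---

# SUPPLEMENTARY MATERIAL

Section A collects auxiliary results. Sections B–D prove Theorems 2–5, Section E proves Theorem 1, and Section F proves the lower bounds.

## A Auxiliary Results

**Lemma 1 (Change of Measure).**

*(i) If $\mathbb E e^{G(X,y)}\le1$ for every fixed $y$, then $\mathbb E\,G(X,Y)\le I(X;Y)$.*

*(ii) If $X$ is a standard Gaussian vector or a uniform sign vector, then*
$$\mathbb E\langle X,Y\rangle\le\sqrt{2I(X;Y)\,\mathbb E\|Y\|^2}.$$
*In particular, $\mathbb E\|\mathbb E[X\mid O]\|^2\le2I(X;O)$ for every random element $O$.*

*Proof.* Part (i) is the Donsker–Varadhan inequality for the joint law and the product of the marginals. For (ii), take $G=\lambda\langle X,Y\rangle-\lambda^2\|Y\|^2/2$ and optimize over $\lambda>0$. The last claim follows with $Y=\mathbb E[X\mid O]$. ∎

**Lemma 2 (Gaussian Observations; Guo, Shamai, and Verdú 2005).** *Let $X\in\mathbb R^q$ take finitely many values. Let the $B_j$ be independent Brownian motions, independent of $X$. For precisions $a\in[0,\infty)^q$, let $O$ consist of the paths $uX_j+B_j(u)$, $0\le u\le a_j$. Then*
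$$\frac{\partial}{\partial a_j}I(X;O)=\frac12\,\mathbb E\big(X_j-\mathbb E[X_j\mid O]\big)^2.$$
*The mean squared error on the right is continuous and nonincreasing in $a$. It is at most $\lambda/(1+\lambda a_j)$, where $\lambda=\mathbb EX_j^2$.*

The identity is the scalar formula of that paper, applied conditionally on the other coordinates' observations. The last bound is the error of a linear estimator.

**Lemma 3 (Mendelson and Vershynin 2003).** *Let $\mathcal G$ be bounded by $b$, and let $0<t<b$. For every probability measure $Q$, the class has a $t$-cover in $L_2(Q)$ of size $N$ with $\log N\le C\,\mathrm{fat}_{ct}(\mathcal G)\log(2b/t)$.*

**Lemma 4 (Truncated Dimension Integral).** *For uniformly bounded $\mathcal G$ and every $\alpha>0$,*
$$\Gamma(\mathcal G(S))\le C\Big(\alpha+\frac1{\sqrt m}\int_\alpha^\infty\sqrt{\mathrm{fat}_t(\mathcal G)}\,dt\Big).$$

*Proof.* Let $\mathcal G'$ be a maximal $\alpha$-separated subset of $\mathcal G$ in the empirical $L_2$ metric. It is finite. Let $D(t)$ be the supremum over $Q$ of the logarithm of its $t$-packing number in $L_2(Q)$, and put $E=\int_0^\infty\sqrt{D(t)}\,dt<\infty$. Cauchy–Schwarz and Dudley's inequality give $\Gamma(\mathcal G(S))\le2\alpha+CE/\sqrt m$.

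Rudelson and Vershynin (2006) prove that $E\le C\int_0^\infty\sqrt{\mathrm{fat}_t(\mathcal G')}\,dt$. We have $\mathrm{fat}_t(\mathcal G')\le\log_2|\mathcal G'|$ and $E\ge\alpha\sqrt{\log|\mathcal G'|}$. For small enough $c$, the range $t\le c\alpha$ therefore contributes at most $E/2$ to their bound. Absorbing this term and rescaling $\alpha$ proves the lemma. ∎

A *partial class* is a nonempty set $U\subseteq\{-1,+1,*\}^n$. Its VC dimension is the largest size of a set of coordinates on which all sign patterns occur.

A class $\mathcal G$, points $z_i$, levels $s_i$ and a scale $\gamma$ *induce* a partial class. The vector of $g$ has entry $+1$ if $g(z_i)\ge s_i+\gamma$, entry $-1$ if $g(z_i)\le s_i-\gamma$, and $*$ otherwise. The induced class has VC dimension at most $\mathrm{fat}_\gamma(\mathcal G)$.

**Lemma 5 (One-Inclusion Predictor; Haussler, Littlestone, and Warmuth 1994; Alon et al. 2021).** *Let $U$ have VC dimension at most $d$. There is a rule mapping $r$ labeled coordinates to a vector in $\{\pm1\}^n$ with the following property. For every $u\in U$ and every distribution $P$ on $\{i:u_i\ne*\}$, the rule trained on $r$ independent draws from $P$, labeled by $u$, has expected error at most $d/(r+1)$ under $P$.*

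**Lemma 6 (Agreement with Random Signs).** *Let $A_U(\sigma)=\max_{u\in U}|\{i:u_i=\sigma_i\}|$. If $U$ has VC dimension at most $d$ and $\sigma$ is uniform, then*
$$\mathbb EA_U(\sigma)\le n/2+C_0\sqrt{dn}$$
*for an absolute constant $C_0$.*

*Proof.* If $d=0$, at most one sign occurs in each coordinate and the claim is immediate. So assume $1\le d\le n$. Let $A=A(\sigma)$ be the agreement set of a maximizing $u$.

*Step 1: approximations with little information.* For each $j\ge1$ we construct a random $v_j\in\{\pm1\}^n$ such that
$$a_j:=\mathbb E|\{i\in A:v_{j,i}\ne\sigma_i\}|\le2^{1-j}n,\qquad I(\sigma;v_j)\le Cdj^2.\tag{2}$$
Put $\epsilon=2^{-j}$, $r=4d$ and $\ell=8j+1$, and fix $\sigma$. If $|A|<\epsilon n$, send an empty message and let $v_j=(1,\dots,1)$.

Otherwise consider the following game. One player picks a distribution $P$ on $A$ with atoms at most $(\epsilon n)^{-1}$. The other picks a distribution $Q$ on $A^r$ with atoms at most $(\epsilon n)^{-r}$. The payoff is the probability that the rule of Lemma 5, trained on a tuple from $Q$ labeled by $\sigma$, errs at a point from $P$.

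The reply $Q=P^r$ gives payoff at most $1/4$. By the minimax theorem, a single $Q$ achieves this against every $P$. Fewer than $\epsilon n$ points of $A$ then have error probability above $1/4$, since otherwise the uniform distribution on them would be an admissible $P$.

Send $\ell$ independent labeled tuples from $Q$, and let $v_j$ be the majority vote of the resulting predictions. At each remaining point of $A$, Hoeffding's inequality bounds the error probability by $e^{-\ell/8}\le\epsilon$. This proves the first part of (2).

For the second part, use the reference law that gives mass $1/2$ to the empty message and is uniform on the $(2n)^{r\ell}$ other messages. Given any $\sigma$, the message has density at most $2(2/\epsilon)^{r\ell}$ with respect to this law. Thus $I(\sigma;v_j)\le\log2+r\ell\log(2/\epsilon)\le Cdj^2$.

*Step 2: a stopped chain.* Take the $v_j$ conditionally independent given $\sigma$, and set $v_0=(1,\dots,1)$. Then $I(\sigma;v_{j-1},v_j)\le Cdj^2$.

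Let $\bar v$ equal $\sigma$ on $A$ and $-\sigma$ elsewhere, and put $b_j=\mathbb E|\{i\notin A:v_{j,i}\ne\bar v_i\}|$. The expected Hamming distance from $v_j$ to $\bar v$ is $a_j+b_j$, and
$$2\,\mathbb E|A|-n=\mathbb E\langle\sigma,\bar v\rangle=\mathbb E\langle\sigma,v_j\rangle+2a_j-2b_j.\tag{3}$$

Let $J_0=1+\lceil\frac12\log_2(n/d)\rceil$. Let $J$ be the first $j\in\{1,\dots,J_0\}$ with $b_j\ge2^{2-j}n$, or $J_0$ if there is none. In both cases,
$$2a_J-2b_J\le2\sqrt{dn}-b_J.$$
By the choice of $J$, we have $\mathbb E\|v_j-v_{j-1}\|^2\le C2^{-j}n$ for $j<J$. For $j=J$ the same bound holds with $4b_J$ added. Applying Lemma 1(ii) to each increment gives
$$\mathbb E\langle\sigma,v_J\rangle\le C\sum_{j\ge1}j\sqrt{2^{-j}dn}+CJ\sqrt{db_J}\le C\sqrt{dn}+b_J+CdJ_0^2.$$
Since $dJ_0^2\le C\sqrt{dn}$, equation (3) with $j=J$ completes the proof. ∎

## B Fat-Shattering Dimension of Maxima

**Proof of Theorem 2.** Let $d=\mathrm{fat}_\gamma(\mathcal G)<\infty$. Suppose that $\mathcal G^{\max}$ $\gamma$-shatters the tuples $(z_{i1},\dots,z_{ik})$, $i\le n$, at levels $s_i$. For each $\tau\in\{\pm1\}^n$, choose $g_\tau\in\mathcal G$ realizing $\tau$. If $\tau_i=+1$, let $a_i(\tau)$ be an index $a$ with $g_\tau(z_{ia})\ge s_i+\gamma$. If $\tau_i=-1$, put $a_i(\tau)=0$.

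Let $\tau$ be uniform, and put $q=1/(4\log(k+1))<1/2$. Independently, place each $i$ in a set $T$ with probability $q$, in a disjoint set $T'$ with probability $q$, and otherwise in neither. Define
$$O=\big(T,(a_i(\tau))_{i\in T}\big).$$
Then $I(\tau;O)\le qn\log(k+1)=n/4$.

Draw $\tau'$ from the conditional law of $\tau$ given $O$, using fresh randomness. By Lemma 1(ii),
$$\sum_{i=1}^n\mathbb P(\tau_i=+1,\ \tau_i'=-1)=\frac14\Big(n-\mathbb E\|\mathbb E[\tau\mid O]\|^2\Big)\ge\frac n8.$$
The $i$-th event forces $i\notin T$, because $a_i(\tau')=a_i(\tau)$ on $T$. Given $(T,\tau,\tau')$, an index outside $T$ belongs to $T'$ with probability $q/(1-q)\ge q$. Hence
$$\mathbb E|\{i\in T':\tau_i=+1,\ \tau_i'=-1\}|\ge qn/8.\tag{4}$$

Let $N=\{i\in T\cup T':\tau_i=+1\}$, so that $\mathbb E|N|=qn$. For $i\in N$, put $z_i=z_{i,a_i(\tau)}$, and set $\sigma_i=+1$ if $i\in T$ and $\sigma_i=-1$ if $i\in T'$. Let $U$ be the partial class induced by $\mathcal G$ at these points, with levels $s_i$ and scale $\gamma$.

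Given $\tau$ and $T\cup T'$, the class $U$ is fixed and $\sigma$ is uniform. Lemma 6 and Jensen's inequality give
$$\mathbb EA_U(\sigma)\le qn/2+C_0\sqrt{dqn}.$$

On the other hand, $g_{\tau'}$ agrees with $\sigma$ at two kinds of indices.

- If $i\in N\cap T$, then $a_i(\tau')=a_i(\tau)\ne0$, so $g_{\tau'}(z_i)\ge s_i+\gamma$.
- If $i$ is counted in (4), then $g_{\tau'}\le s_i-\gamma$ on the whole $i$-th tuple.

Thus $\mathbb EA_U(\sigma)\ge qn/2+qn/8$. Comparing the two bounds gives $n\le256\,C_0^2\,d\log(k+1)$.

For the second assertion, apply the first to the functions $(x,a)\mapsto g_a(x)$ and the tuples $((x,1),\dots,(x,k))$. This class has dimension at most $\sum_a\mathrm{fat}_\gamma(\mathcal G_a)$. ∎

Applying Theorem 2 to $\mathcal F$ and the tuples $((x,y'))_{y'\ne y}$, we obtain for $\mathcal F^\vee=\{f^\vee:f\in\mathcal F\}$ that
$$\mathrm{fat}_t(\mathcal F^\vee)\le C\,d(t)\log k\qquad(t>0).\tag{5}$$

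## C Gaussian Complexity Bound for General Scores

**Proof of Theorem 3.** Since $\xi$ is symmetric,
$$\Gamma(\mathcal M(S))\le\Gamma(\mathcal F(S))+\Gamma(\mathcal F^\vee(S)).$$
Apply Lemma 4 to both terms, using $\mathrm{fat}_t(\mathcal F)\le d(t)$ and (5). This proves the first bound.

Under the growth condition, $d(t)\le kKt^{-p}$, and $d(t)=0$ for $t>1$. Let $\alpha\to0$ if $p<2$, and take $\alpha=\theta^{1/p}$ if $p\ge2$. ∎

## D Gaussian Complexity Bound for Kernel Scores

**Proof of Theorem 5.** We may work in the span of the $z_{ia}$. By monotone convergence, it suffices to bound the supremum over an arbitrary finite subset of the unit ball. Let $w=w(\xi)$ be a maximizer in this subset. Write
$$h_i(w)=\phi_i\big((\langle w,z_{ia}\rangle)_a\big),\qquad h=(h_i(w))_{i\le m},\qquad L=m\log(2k).$$
We must show that $\mathbb E\langle\xi,h\rangle\le C\sqrt L$.

Use coordinates in which $\frac1{mk}\sum_{i,a}z_{ia}z_{ia}^\top$ is diagonal, with eigenvalues $\nu_j>0$, and put $\lambda_j=\mathbb Ew_j^2$. Then $\sum_j\nu_j\le1$ and $\sum_j\lambda_j\le1$.

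In the sense of Lemma 2, at time $t$ we observe each $h_i$ with precision $t^2/L$, and each $w_j$ with precision
$$\alpha_j(t)=t+\nu_jt^2.$$
Let $O_t$ denote all these observations and $Y_t$ the observations of $h$ alone. Define
$$J(t)=I(w;Y_t),\qquad \eta(t)=\mathbb E\|h-\mathbb E[h\mid O_t]\|^2,\qquad e_j(t)=\mathbb E\big(w_j-\mathbb E[w_j\mid O_t]\big)^2,$$
and let $e(t)=\sum_je_j(t)\le1$.

*Step 1: chaining.* Put $h^{(t)}=\mathbb E[h\mid Y_t]$. By Lemma 2, $h^{(t)}$ tends in $L_2$ to $\mathbb Eh$ as $t\to0$ and to $h$ as $t\to\infty$. The same lemma gives
$$\mathbb E\|h^{(2t)}-h^{(t)}\|^2\le\mathbb E\|h-h^{(t)}\|^2\le\frac{2LJ(t)}{t^2}.$$
Also $I(\xi;Y_{2t})\le J(2t)$, and $J$ is nondecreasing. By Lemma 1(ii),
$$\mathbb E\langle\xi,h^{(2t)}-h^{(t)}\rangle\le\frac{2\sqrt L\,J(2t)}{t}\le8\sqrt L\int_{2t}^{4t}\frac{J(u)}{u^2}\,du.$$
Summing over $t\in2^{\mathbb Z}$ yields
$$\mathbb E\langle\xi,h\rangle\le8\sqrt L\int_0^\infty\frac{J(t)}{t^2}\,dt.\tag{6}$$

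*Step 2: the information integral.* Lemma 2 and the chain rule for derivatives give
$$I(w;O_t)=\frac12\int_0^te(u)\,du+\int_0^tu\Big(\frac{\eta(u)}L+\sum_j\nu_je_j(u)\Big)du.$$
Now lower the precision of every $w_j$ from $\alpha_j(t)$ to $\alpha_j(t)-t$. The total error in $w$ stays at least $e(t)$ along the way, so the information falls by at least $te(t)/2$. The remaining observations still include $Y_t$. Therefore
$$J(t)\le\frac12\int_0^t\big(e(u)-e(t)\big)du+\int_0^tu\Big(\frac{\eta(u)}L+\sum_j\nu_je_j(u)\Big)du.$$
The first integral equals $\int_0^tu\,(-de(u))$, and the positive measure $-de$ has mass at most 1. Moreover,
$$\sum_j\nu_j\int_0^\infty e_j(u)\,du\le\sum_j\int_0^\infty\frac{\nu_j\lambda_j}{1+\lambda_j\nu_ju^2}\,du=\frac\pi2\sum_j\sqrt{\lambda_j\nu_j}\le\frac\pi2.$$
Dividing the bound on $J(t)$ by $t^2$ and applying Tonelli's theorem, we obtain
$$\int_0^\infty\frac{J(t)}{t^2}\,dt\le\frac{1+\pi}2+\frac1L\int_0^\infty\eta(t)\,dt.\tag{7}$$
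It remains to prove $\int_0^\infty\eta(t)\,dt\le CL$.

*Step 3: one random label per example.* A subgradient of $\phi_i$ has $\ell_1$ norm at most 1, so it is a convex combination of signed coordinate vectors. Given $w$, we can therefore use fresh randomness to draw $\zeta_i\in\{\pm z_{i1},\dots,\pm z_{ik}\}$ such that
$$h_i(w)-h_i(w')\le\langle\mathbb E[\zeta_i\mid w],\,w-w'\rangle\quad\text{for every }w'.$$
The variable $\zeta_i$ does not depend on $t$. The function $H_i(t)=H(\zeta_i\mid O_t)$ is nonincreasing, with values in $[0,\log(2k)]$.

Fix $t$, and draw $w'$ from the conditional law of $w$ given $O_t$, again with fresh randomness. The exchangeability of $w,w'$ and Jensen's inequality give
$$\eta(t)=\sum_i\mathbb E\big(h_i(w)-h_i(w')\big)_+^2\le\sum_i\mathbb E\langle\zeta_i,w-w'\rangle^2.\tag{8}$$
Let $P_t$ be the projection onto the coordinates with $k\nu_jt\ge1$, and let $Q_t$ be the complementary projection.

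*Step 4: directions with small eigenvalues.* Bounding each term by the sum over all $k$ labels gives
$$\beta(t):=\sum_i\mathbb E\langle\zeta_i,Q_t(w-w')\rangle^2\le mk\sum_{j:\,k\nu_jt<1}\nu_j\,\mathbb E(w_j-w_j')^2.$$
We have $\mathbb E(w_j-w_j')^2=2e_j(t)\le2\lambda_j$, and coordinate $j$ appears only for $t<1/(k\nu_j)$. Hence
$$\int_0^\infty\beta(t)\,dt\le2m\sum_j\lambda_j\le2m.\tag{9}$$

*Step 5: the other directions.* Divide the increment of the observation of $w_j$ between times $t/2$ and $t$ by $\alpha_j(t)-\alpha_j(t/2)$. This gives an $O_t$-measurable vector $\hat w=w+G$. The noise $G$ is centered Gaussian and independent of $(w,\zeta_i,O_{t/2})$. Its coordinates are independent, with variances at most $2/\alpha_j(t)$.

Put $G'=\hat w-w'$, so that $w-w'=G'-G$. The pairs $(w',O_t)$ and $(w,O_t)$ have the same law. So $G'$ has the law of $G$ and is also independent of $O_{t/2}$.

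For a fixed $z$ with $\|z\|\le1$, let $s_t(z)$ be the variance of $\langle z,P_tG\rangle$. Then $s_t(z)\le2/t$, and
$$\int_0^\infty s_t(z)\,dt\le2\sum_jz_j^2\int_{1/(k\nu_j)}^\infty\frac{dt}{t(1+\nu_jt)}\le2\log(1+k).\tag{10}$$
By independence, $\mathbb E\langle\zeta_i,P_tG\rangle^2=\mathbb Es_t(\zeta_i)$.

The vector $G'$ may depend on $\zeta_i$, and we pay for this with entropy. A centered Gaussian $X$ of variance $s\le2/t$ satisfies
$$\mathbb Ee^{tX^2/8}=(1-ts/4)^{-1/2}\le e^{ts/4}.$$
Lemma 1(i), applied conditionally on $O_{t/2}$, therefore gives
$$\mathbb E\Big[\frac t8\langle\zeta_i,P_tG'\rangle^2-\frac t4s_t(\zeta_i)\Big]\le I(\zeta_i;G'\mid O_{t/2})\le H_i(t/2)-H_i(t).$$
The last inequality holds because $G'$ and $\zeta_i$ are conditionally independent given $O_t$.

Substitute $w-w'=Q_t(w-w')+P_tG'-P_tG$ in (8). We obtain
$$\eta(t)\le3\beta(t)+3\sum_i\Big(3\,\mathbb Es_t(\zeta_i)+\frac8t\big(H_i(t/2)-H_i(t)\big)\Big).\tag{11}$$
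The entropy differences telescope:
$$\int_0^\infty\frac{H_i(t/2)-H_i(t)}{t}\,dt=\int_1^2\sum_{l\in\mathbb Z}\big(H_i(2^{l-1}u)-H_i(2^lu)\big)\frac{du}u\le\log2\cdot\log(2k).$$
Integrating (11) and using (9) and (10) gives $\int_0^\infty\eta(t)\,dt\le CL$. Together with (6) and (7), this proves the theorem. ∎

**Proof of Theorem 4.** Apply Theorem 5 with $z_{ia}=\Psi(x_i,a)$ and $\phi_i(u)=\frac12(\max_{a\ne y_i}u_a-u_{y_i})$. Then rescale by $2\Lambda$ and replace $\xi$ by $-\xi$. ∎

## E Fat-Shattering Margin Bound

**Proof of Theorem 1.** Define $u_f$ to be $+1$ where $\rho_f\le0$, to be $-1$ where $\rho_f\ge\rho$, and to be $*$ elsewhere. Let $D$ be the supremum of the sizes of sets on which the $u_f$ realize all sign patterns.

*Step 1: a bound in terms of $D$.* Write $Z_i=(x_i,y_i)$, and let $(Z_i')$ be an independent copy of the sample. By Jensen's inequality,
$$\mathbb E\sup_f\big(R(f)-\hat R_\rho(f)\big)\le\frac1m\,\mathbb E\sup_f\sum_i\Big(\mathbf 1\{u_f(Z_i')=+1\}+\mathbf 1\{u_f(Z_i)=-1\}\Big)-1.$$
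Let $\sigma$ be uniform, and exchange $Z_i$ with $Z_i'$ whenever $\sigma_i=-1$. This preserves the law of the data and turns the summand into
$$\mathbf 1\{u_f(Z_i')=\sigma_i\}+\mathbf 1\{u_f(Z_i)=-\sigma_i\}.$$
Separate the two suprema and apply Lemma 6 to each. This gives
$$\mathbb E\sup_f\big(R(f)-\hat R_\rho(f)\big)\le2C_0\sqrt{D/m}.$$
Changing one example changes the supremum by at most $1/m$, so McDiarmid's inequality supplies the confidence term. It remains to show $D\le CV$.

*Step 2: case (a).* The value $-\rho_f(x,y)$ is the maximum of a function in $\Delta\mathcal F$ over the $k-1$ points $(x,y,y')$ with $y'\ne y$. By Theorem 2,
$$D\le\mathrm{fat}_{\rho/2}(\mathcal M)\le C\,\mathrm{fat}_{\rho/2}(\Delta\mathcal F)\log k.$$

*Step 3: case (b).* Suppose that the $u_f$ realize all sign patterns on $z_1,\dots,z_n\in\mathcal X\times\mathcal Y$. By Lemma 3, the vectors $(f(z_i))_{i\le n}$ have a $(\rho/16)$-cover $\mathcal N$ in the empirical $L_2$ metric with $\log|\mathcal N|\le CV$.

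For $s\in\mathcal N$, let $U_s$ be the partial class induced by $\mathcal F^\vee$ with levels $s_i-\rho/2$ and scale $\rho/4$. We may assume $c\le1/4$ in the definition of $V$. Then (5) bounds the VC dimension of $U_s$ by $CV$.

Fix $\sigma$. Choose $f$ with $u_f(z_i)=\sigma_i$ for all $i$, and choose $s\in\mathcal N$ covering $f$. By Markov's inequality, at least $15n/16$ indices satisfy $|f(z_i)-s_i|\le\rho/4$. At each of them,
$$\sigma_i=+1\ \Rightarrow\ f^\vee(z_i)\ge s_i-\rho/4,\qquad \sigma_i=-1\ \Rightarrow\ f^\vee(z_i)\le s_i-3\rho/4.$$
Hence $\max_sA_{U_s}(\sigma)\ge15n/16$ for every $\sigma$.

Flipping one sign changes each $A_{U_s}$ by at most 1. Lemma 6 and the maximal inequality for functions with bounded differences give
$$\frac{15n}{16}\le\frac n2+C\sqrt{Vn}+\sqrt{\frac{n\log|\mathcal N|}2}.$$
Thus $n\le CV$. ∎

## F Lower Bounds

We use two classes whose margins realize every pattern in $\{0,\rho\}^n$ on $n$ labeled points. Both satisfy $\mathrm{fat}_t(\mathcal F_y)\le v$ for all $t$ and $y$.

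**First Construction.** On $\mathbb R^{v-1}$, let $f(\cdot,1)$ be the constant $\rho$. For each $y\ge2$, let $f(\cdot,y)$ be $\rho$ times the indicator of an arbitrary halfspace. At label 1, the margin is 0 on the union of the $k-1$ halfspaces and $\rho$ outside it.

Halfspaces in $\mathbb R^{v-1}$ have VC dimension $v$. For $q\ge4$, unions of $j$ halfspaces in $\mathbb R^q$ have VC dimension $\Omega(qj\log j)$ (Csikós, Mustafa, and Kupavskii 2019). We may therefore take $n\ge\max(v,\,ckv\log k)$.

**Second Construction.** Suppose that $q=\lfloor\log_2(b/\rho)\rfloor\ge1$. The points are the triples $(j,l,i)$ with $j\le\lfloor k/2\rfloor$, $l\le v$ and $i\le q$. The point $(j,l,i)$ has label $2j-1$. For parameters $t_{jl}\in\{0,\dots,2^q-1\}$, set
$$f\big((j,l,i),2j-1\big)=\rho(t_{jl}+1),\qquad f\big((j,l,i),2j\big)=\rho\big(t_{jl}+\mathrm{bit}_i(t_{jl})\big),$$
and let all other scores be 0. The scores lie in $[0,b]$. The margin at $(j,l,i)$ is $\rho(1-\mathrm{bit}_i(t_{jl}))$, so $n=\lfloor k/2\rfloor vq$.

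Each $\mathcal F_y$ vanishes outside $v$ blocks $(j,l,\cdot)$. On one block its functions are pointwise nondecreasing in $t_{jl}$, so no two points of the block are shattered. Hence $\mathrm{fat}_t(\mathcal F_y)\le v$.

**Proof of Theorem 6(i).** Use the first construction if $b/\rho\le k$, and the second otherwise. Then $n\ge2$ and $n\ge ckv\log(kb/\rho)$.

Let $\mu$ be uniform on the $n$ labeled points, and let $m_i$ count the occurrences of point $i$ in $S$. Choose margin 0 exactly where $m_i<m/n$. This gives
$$\sup_f\big(R(f)-\hat R_\rho(f)\big)\ge\frac1{2m}\sum_{i=1}^n\Big|m_i-\frac mn\Big|.$$
With $a=m/n$, the centered binomial $X=m_i-a$ satisfies $\mathbb EX^2\ge a/2$ and $\mathbb EX^4\le a+3a^2$. By Hölder's inequality,
$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge c\min(a,\sqrt a).$$
The expected supremum is therefore at least $c\min(1,\sqrt{n/m})$. ∎

**Proof of Theorem 6(ii).** Let $\epsilon=1$ if $p\le2$, and $\epsilon=\theta^{1/p}$ if $p>2$. Use the first construction with $\rho=\epsilon$ and $v=\lfloor5\epsilon^{-p}\rfloor$. The component dimensions vanish above scale $\epsilon/2$, so $\mathrm{fat}_t(\mathcal F_y)\le5t^{-p}$ for all $t$.

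Take $n'=\min(n,m)$ of the points and repeat each $\lfloor m/n'\rfloor$ times. Complete $S$ arbitrarily; by Jensen's inequality this does not decrease the expected supremum. Choosing each margin according to the sign of its Gaussian sum gives
$$\Gamma(\mathcal M(S))\ge c\epsilon\sqrt{n'/m}\ge c\epsilon\min\big(1,\sqrt{\theta\epsilon^{-p}}\big)=c\,\theta^{1/\max(p,2)}.\qquad∎$$

**Proof of Theorem 6(iii).** For $k$ below any fixed constant, it suffices to repeat one unit vector $m$ times. For larger $k$, put
$$s=\Big\lfloor\frac{\log k}{4\log32}\Big\rfloor\ge1,\qquad N=\lfloor s\sqrt{k-2}\rfloor\ge32^s.$$
Let $e_0,e_1,\dots,e_N,e_1',\dots,e_N'$ be orthonormal. For each edge $(i,j)$ of the complete bipartite graph $K_{N,N}$, define
$$x_{ij}=(e_i+e_j'-e_0)/\sqrt3.$$
We have $N^2\le k\log^2k\le m$. Repeat each $x_{ij}$ exactly $r=\lfloor m/N^2\rfloor$ times, fill the rest of $S$ with the zero vector, and give every point label 1.

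Write $\sqrt r\,\xi_{ij}$ for the Gaussian sum attached to $x_{ij}$. Call an edge *good* if $\xi_{ij}\le-1/2$. Each edge is good with probability greater than $1/4$.

By Kővári, Sós, and Turán (1954), a subgraph of $K_{N,N}$ containing no $K_{s,s}$ has at most $2N^{2-1/s}+sN<N^2/8$ edges. Remove copies of $K_{s,s}$ greedily from the good edges, as in Chung, Erdős, and Spencer (1983). This uses at most $N^2/s^2\le k-2$ copies and leaves fewer than $N^2/8$ good edges.

Assign to each copy $A\times B$ its own label $y\ge3$, with weight vector
$$w_y=\frac1{\sqrt{2s+1}}\Big(e_0+\sum_{i\in A}e_i+\sum_{j\in B}e_j'\Big).$$
Set all other weight vectors to zero, including $w_1$ and $w_2$. With $\beta=1/\sqrt{3(2s+1)}$, we have
$$\langle w_y,x_{ij}\rangle=\beta\big(\mathbf 1_A(i)+\mathbf 1_B(j)-1\big).$$
The margin is thus $-\beta$ on the removed edges and 0 elsewhere. Since $N^2\ge cs^2k$,
$$\Gamma(\mathcal M(S))\ge\frac2m\cdot\frac{\beta\sqrt r}2\Big(\frac{N^2}4-\frac{N^2}8\Big)\ge\frac{c\beta N}{\sqrt m}\ge c\sqrt{\frac{k\log k}m}.\qquad∎$$

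**Proof of Theorem 6(iv).** Let $m=4^k$. Take orthonormal vectors $e_{a,l}$ for $a\le k$ and $0\le l<4^a$, and put $z_{ia}=e_{a,\,i\bmod4^a}$. For any signs $\tau_{a,l}$, the vector
$$w=k^{-1/2}\sum_{a,l}2^{-a}\tau_{a,l}\,e_{a,l}$$
has norm 1. Its score vectors lie in $E=\prod_{a\le k}\{\pm2^{-a}/\sqrt k\}$.

Suppose that two points of $E$ first differ in coordinate $a$. Their distance in $\|\cdot\|_\infty$ is $2^{1-a}/\sqrt k$, and their coordinate sums differ by at most twice this amount. So $\phi(u)=\frac12\sum_au_a$ is 1-Lipschitz on $E$. By McShane's extension theorem, it extends to a 1-Lipschitz function on $\mathbb R^k$.

Take every $\phi_i$ to be this extension. Let $\tau_{a,l}$ be the sign of the sum of the $m/4^a$ variables $\xi_i$ with $i\equiv l\pmod{4^a}$. The expected supremum is then at least
$$\frac1{2\sqrt k}\sum_{a=1}^k2^{-a}\,4^a\sqrt{\frac{2m}{\pi4^a}}=\sqrt{\frac{mk}{2\pi}}.\qquad∎$$
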